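# A Short Proof That Checkpointing with Young's Period Is Not Competitive

Claude

*Autonomous unpublished manuscript*

## Abstract

*A periodic checkpointing algorithm that assumes exponential failures commonly uses Young's period √(2Cμ), where C is the checkpoint overhead and μ is the mean time to failure. The main theorem of Oliner, Rudolph, and Sahoo states that this algorithm is not competitive with the offline optimal, in expected saved work, over general failure distributions. This paper proves the theorem in a few lines, directly from the definitions, for every fixed overhead and request interval. The proof uses very short failure-free intervals to drive the mean, and with it the period, to zero. It also covers parameters for which the published construction gives only a bounded ratio. If the period is instead rounded to a positive whole number of request intervals, the theorem holds only for some parameters, and we determine exactly which.*

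## 1. Introduction

Periodic checkpointing is usually tuned with a single statistic, the mean time between failures. Oliner, Rudolph, and Sahoo [6] asked how much can be lost by ignoring the rest of the distribution. Their main result (Theorem 6 of [6]) says that the loss is unbounded: the periodic algorithm $A_\lambda$, which knows the true mean but assumes exponential failures, is not competitive. As a corollary, it can be arbitrarily worse than a cooperative checkpointing algorithm.

The published proof makes the period too long. Most failures arrive before the first checkpoint completes, and rare, very long intervals hold up the mean. This takes a constraint linking the length and the probability of the rare intervals, followed by a limit in both. It also leaves a quantity to be estimated, namely the work that $A_\lambda$ saves during those intervals. That estimate is absent from [6], and the quantity is not always negligible.

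This paper makes the period too short. An interval in which no checkpoint fits contributes nothing to any algorithm, but it does lower the mean. Enough such intervals cause $A_\lambda$ to spend nearly all of its time checkpointing. The resulting proof has one parameter, no constraint to solve, no lemmas, and bounded interval lengths.

Section 4.1 contains the entire proof, for the period $\sqrt{2C\mu}$ specified in [6]. Sections 4.2 and 4.3 are not needed for it. They compare it with the published argument and settle the cases in which the period is rounded or chosen by another rule.

## 2. Background

The period $\sqrt{2C\mu}$ is Young's first-order approximation [7], later refined by Daly [4]. Benoit et al. [3] survey its uses. Aupy et al. [2] discuss the exact optimum under exponential failures and stress that the approximation requires $\mu$ to be large compared with $C$.

The model, the saved-work metric, and the theorem considered here come from Oliner's thesis [5] and from Oliner, Rudolph, and Sahoo [6]. Our comparisons are with the proof printed in [6]; we know of no later proof. Two ingredients are taken from it: a distribution with two values, and an interval just long enough to complete the first requested checkpoint.

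Closely spaced failures have also been studied empirically. Aupy, Robert, and Vivien [1] found failure cascades in a few logs, but little benefit in adapting checkpoints to them. The distributions used below are adversarial and are not offered as models of real machines.

## 3. Checkpointing Model

This section restates the part of the model in [6] that the theorem needs.

### 3.1. Terms and Definitions

A program requests a checkpoint after every $I>0$ seconds of computation. Performing a checkpoint takes $C>0$ seconds. The length of a *failure-free interval* (FF interval) is a random variable $F\ge 0$ with mean $\mu=1/\lambda$, where $0<\mu<\infty$.

The *saved work* $V_A$ of an algorithm $A$ is the amount of computation in the interval that precedes its last completed checkpoint. It is zero if no checkpoint completes. As in the proof in [6], a checkpoint that ends exactly at time $F$ counts as completed.

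**Definition 1** *Fix $I$ and $C$. The* expected competitive ratio *of $A$ under a distribution with $E[V_{OPT}]>0$ is $E[V_{OPT}]/E[V_A]$, where $OPT$ is the offline optimal. Algorithm $A$ is* competitive *if some finite $\omega$ satisfies $E[V_{OPT}]\le\omega E[V_A]$ for every distribution of $F$.*

The constant $\omega$ may depend on $I$ and $C$. Non-competitiveness in this sense therefore also rules out a constant that works for all programs.

### 3.2. Algorithms

The offline optimal knows $F$ and grants only the last request whose checkpoint can finish in time. Thus $V_{OPT}=0$ for $F<I+C$, and otherwise

$$V_{OPT}=I\left\lfloor\frac{F-C}{I}\right\rfloor .$$

The periodic algorithm with period $p>0$ alternates $p$ seconds of computation with one checkpoint, and saves

$$V_p=p\left\lfloor\frac{F}{p+C}\right\rfloor .$$

Algorithm $A_\lambda$ is the periodic algorithm with period

$$\tau=\sqrt{2C/\lambda}=\sqrt{2C\mu},$$

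and its saved work is written $V_\lambda$. A *cooperative* algorithm decides online which requests to grant. The simplest one, $A_{all}$, grants them all.

## 4. Algorithmic Analysis

### 4.1. Non-Competitiveness

**Theorem 1** *For every $I>0$ and $C>0$, $A_\lambda$ is not competitive.*

**Proof** For $0<\varepsilon<1$, let $F=I+C$ with probability $\varepsilon$, and let $F=\varepsilon C$ otherwise. No checkpoint fits in the short interval. In the long one, $OPT$ saves $I$, while $A_\lambda$ completes at most $(I+C)/C$ checkpoints, each saving $\tau$. Hence

$$\frac{E[V_\lambda]}{E[V_{OPT}]}\le\frac{\varepsilon\,\tau\,(I+C)/C}{\varepsilon I}=\frac{I+C}{IC}\,\tau .$$

As $\varepsilon\to0$, the mean $\mu$ tends to $0$, and so does $\tau=\sqrt{2C\mu}$. □

**Remark** Point masses are not essential. Spreading the two lengths uniformly over $(0,\varepsilon C)$ and $(I+C,\,2I+2C)$ gives an ordinary density and only doubles the bound.

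The result is also not caused by the error in Young's approximation, since the proof needs only that the period tends to $0$ with $\mu$. Under exponential failures,

$$E[V_p]=p\sum_{k\ge1}e^{-k(p+C)/\mu}=\frac{p}{e^{(p+C)/\mu}-1}.$$

The logarithmic derivative in $p$ is less than $1/p-1/\mu$. The exactly optimal period is therefore less than $\mu$, and the same proof applies to it.

The comparison with cooperative checkpointing (Corollary 2 of [6]) follows at once.

**Corollary 1** *For every $I>0$ and $C>0$, there are distributions under which a cooperative algorithm saves arbitrarily many times as much work as $A_\lambda$, in expectation.*

**Proof** In both intervals used in the proof of Theorem 1, $A_{all}$ saves exactly as much as $OPT$. □

### 4.2. Comparison with the Published Argument

An upper bound on the ratio explains why the proof lowers the mean instead of raising it.

**Lemma 1** *Consider any distribution of $F$ and any period $p>0$.*

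*(a) If $p\le I$, then $E[V_{OPT}]\le 2(1+C/p)\,E[V_p]$.*

*(b) If $p+C\le\rho\mu$ with $\rho<1$, then $E[V_{OPT}]\le\dfrac{1+C/p}{1-\rho}\,E[V_p]$.*

**Proof** Let $X=F/(p+C)$, so that $V_p=p\lfloor X\rfloor$ and $V_{OPT}\le F=(p+C)X$. In case (a), $V_{OPT}>0$ implies $X\ge1$, and then $X\le2\lfloor X\rfloor$. In case (b), $1\le\rho E[X]$, so $E[\lfloor X\rfloor]\ge E[X]-1\ge(1-\rho)E[X]$. □

**Corollary 2** *If $\mu\ge8C$, or equivalently $\tau\ge4C$, the expected competitive ratio of $A_\lambda$ is at most $10/3$.*

**Proof** Here $\tau\le\mu/2$ and $C\le\mu/8$. Apply Lemma 1(b) with $\rho=5/8$ and $C/\tau\le1/4$. □

The construction in [6] imposes $\tau\ge2I$. When $I\ge2C$, Corollary 2 shows that every distribution meeting this constraint has ratio at most $10/3$. That construction correctly shows that $A_\lambda$ can save nothing with probability close to $1$ while $OPT$ always makes progress. For these parameters, however, it does not make the ratio of expectations diverge.

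For $I\ge4C$, both features of our construction are forced. Either $\tau\ge4C$ or $\tau<I$, so Corollary 2 and Lemma 1(a) bound the ratio by

$$\max\{10/3,\;2+2C/\tau\}.$$

The ratio can therefore tend to infinity only if $\mu\to0$. Moreover, a constant $F$ on which $OPT$ makes progress has $\mu\ge I+C$. Any family of distributions proving Theorem 1 for these parameters must thus use arbitrarily small means and at least two interval lengths.

### 4.3. Other Choices of Period

The period $\tau$ need not be a multiple of $I$. A system that can checkpoint only at requests must round it, and this changes the answer.

Fix $\theta\in[0,1]$. Let $A_{\lambda,\theta}$ choose an integer $k$ with

$$k-\theta\le\tau/I\le k+1-\theta,$$

breaking ties arbitrarily, and use period $dI$, where $d=\max\{1,k\}$. The values $\theta=0,\frac12,1$ give rounding down, to the nearest integer, and up.

**Theorem 2** *$A_{\lambda,\theta}$ fails to be competitive if and only if*

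$$\rho:=\frac{2C(2I+C)}{(2-\theta)^2I^2}\ge1 .$$

**Proof** Suppose $\rho\ge1$. We follow the idea in [6] of forcing the first request to be skipped, but keep the rare interval bounded. Let $L=2I+C$ and $0<\varepsilon\le I/L$. Let $F=2L$ with probability $\varepsilon$, and let $F=(1-\varepsilon)L$ otherwise. Then $\mu=(1+\varepsilon^2)L>L$, so $\tau>\sqrt{2CL}\ge(2-\theta)I$ and $d\ge2$. The algorithm saves nothing in the shorter interval, so its expected saved work is at most $2L\varepsilon$. Since $F\ge I+C$, both $OPT$ and $A_{all}$ always save at least $I$. Let $\varepsilon\to0$.

Suppose $\rho<1$, and take any distribution. If $d=1$, Lemma 1(a) bounds the ratio by $2(1+C/I)$. If $d\ge2$, then $\tau\ge(d-\theta)I$, and

$$\frac{dI+C}{\mu}=\frac{2C(dI+C)}{\tau^2}\le\frac{2C}{I^2}\left(\frac{I}{d-\theta}+\frac{\theta I+C}{(d-\theta)^2}\right).$$

The right side decreases in $d$ and equals $\rho$ at $d=2$. Lemma 1(b) then bounds the ratio by $(1+C/I)/(1-\rho)$. □

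For rounding down, to the nearest integer, and up, the thresholds on $C/I$ are about $0.732$, $0.458$, and $0.225$, respectively.

Finally, the period might be an arbitrary function of $\mu$, $I$, and $C$. Theorem 1 cannot extend to all such rules, because $p=I$ is competitive for fixed $I$ and $C$ by Lemma 1(a). Short intervals still show that no rule has a bound that works for all programs.

**Theorem 3** *Let $C\ge I$. Any periodic algorithm whose period is a function of $\mu$, $I$, and $C$ has expected competitive ratio at least $\lfloor C/I\rfloor$ under some distribution.*

**Proof** Let $p$ be the period chosen when $\mu=C$. For any $t>C$, some mixture of the lengths $C/2$ and $t$ has mean $C$, and only the length $t$ contributes saved work. If $p>I$, take $t=I+C$: the algorithm saves nothing and $OPT$ saves $I$. If $p\le I$, take $t=2C$: the algorithm completes at most one checkpoint and saves at most $I$, while $OPT$ saves $I\lfloor C/I\rfloor$. □

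## 5. Conclusions and Contributions

The mean time to failure counts intervals in which no algorithm can save anything. Those intervals alone can push Young's period toward zero, which suffices to make it non-competitive. In summary, this paper:

- Proves the main theorem of [6] and its corollary for every fixed $I$ and $C$, using one family of distributions and one inequality.
- Shows that the published construction has ratio at most $10/3$ when $I\ge2C$, and that small means and two interval lengths are necessary when $I\ge4C$.
- Determines exactly when the theorem survives rounding to the request interval, and shows that no period computed from $\mu$, $I$, and $C$ has a ratio bounded over all programs.
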